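# The Exact Rate at Which FITS Approaches Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

FITS forecasts a time series with one complex linear layer placed between two Fourier transforms. Toner and Darlow showed that, for long enough contexts, it has the same model class as linear regression, so that training must eventually reach the least-squares solution. We determine how this limit is approached. On ARMA data the excess loss of Linear and DLinear falls exponentially in the training time $t$, whereas that of FITS falls like $t^{-\alpha}(\log t)^{2m-2}$. The exponent $\alpha\le 1/2$ is the harmonic measure of the positive frequencies as seen from a pole of the spectral density, and $m$ is the order of that pole. Strong seasonality drives $\alpha$ to zero. We find the leading constant, with and without instance normalisation, whenever $\log t$ is small compared with the square roots of the context length and the horizon. We also find the rate under every low-pass filter. For general stationary series we show that no polynomial rate is possible unless the spectral density is real-analytic on $(0,\pi)$.

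## 1 Introduction

Linear forecasters are standard baselines in long-horizon time series prediction. Two of the best known are DLinear (Zeng et al., 2023), which treats trend and remainder separately, and FITS (Xu et al., 2023), which works in the frequency domain. Toner and Darlow (2024) proved that both are reparameterisations of linear regression, in the case of FITS when there is no filter and the context length $L$ and horizon $T$ satisfy $L\ge T-2$. Convexity then gives all three models the same optimum, the ordinary least squares (OLS) solution.

**Equivalent models, different training.** A common optimum says little about a model after finitely many updates. Toner and Darlow noticed that FITS learns its bias slowly, because of the way the Fourier transform is normalised. They argued that the weight matrix escapes this problem (their Appendix C). We show that the weight matrix is slowed by a different mechanism, which no choice of normalisation removes. A complex-linear layer sends positive frequencies to positive frequencies. The optimal forecaster also sends them to negative frequencies, and imitating this on the forecast window is an ill-conditioned analytic continuation problem.

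**Outline and Contributions.** Section 3 states the results, Sections 4 and 5 give consequences and examples, and the appendices contain the longer proofs. Our contributions are:

1. The exact asymptotic learning curve of FITS on ARMA data, including the exponent, the logarithmic factor and the constant (Theorem 3.4).
2. Two-sided bounds for every low-pass filter, valid up to times exponential in $\min(L,T)$ (Theorem 3.5).
3. A characterisation of the exponent for series with exponentially decaying autocovariance, and a proof that non-analytic spectra admit no polynomial rate (Theorem 3.6).

## 2 Related Work

Toner and Darlow (2024) is the closest work. Lee et al. (2025) use its equivalence theorem in discussing an online forecaster, and Ait Yahia et al. (2026) extend its model-class viewpoint to other lightweight architectures. These analyses describe what a model can express. We know of no earlier convergence rate for FITS.

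Contiguous submatrices of the Fourier matrix are exponentially ill-conditioned (Barnett, 2022), and Shah and Urschel (2026) found the exact rate in the square case. FITS contains such a submatrix. A condition number describes only the worst target, however, and does not determine the learning curve on a given series.

Power laws governed by harmonic measure are classical in analytic continuation; see Trefethen (2020) and Grabovsky and Hovsepyan (2020). Baratchart et al. (2003) obtained sharp rates for norm-constrained approximation on an arc by diagonalising an infinite Toeplitz operator, in the manner of Rosenblum (1965). The infinite-dimensional version of our Lemma A.2 belongs to this theory. It is Szegő's formula for a weighted reproducing kernel (Grenander and Szegő, 1958), applied with Carleman's quenching function. What we add is the reduction of FITS to such a problem, a version that is uniform on finite Fourier grids, and the treatment of the data covariance, which does not commute with the Fourier structure. Reading a learning curve from a spectral measure is a standard technique (Velikanov and Yarotsky, 2022).

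## 3 Analysis of the Training Dynamics

### 3.1 Notation

- $L,T$: context length and horizon, both even. We put $N=L+T$ and $n=\min(L,T)$.
- $(X_j)$: a real, zero-mean, stationary series with autocovariance $\gamma$. Its spectral density $f(z)=\sum_j\gamma(j)z^{-j}$ is assumed throughout to be non-constant, with $0<f_-\le f\le f_+<\infty$ on $|z|=1$.
- $x=(X_0,\dots,X_{L-1})^\top$ and $y=(X_L,\dots,X_{N-1})^\top$: context and target. We put $\Sigma=\mathbb E xx^\top$ and $\Sigma_{yx}=\mathbb E yx^\top$. The spectrum of $\Sigma$ lies in $[f_-,f_+]$.
- $u_j=L^{-1/2}(e^{2\pi ijl/L})_{0\le l<L}$ and $e_k=N^{-1/2}(e^{2\pi ik(L+l)/N})_{0\le l<T}$: input and output Fourier vectors.
- A bar denotes entrywise conjugation and $^*$ the adjoint. Vectors and matrices carry the Euclidean and Frobenius norms. The open unit disc is $\mathbb D$.

Each model sees features $Ux$, where $U$ is a real orthogonal projection. It outputs $Ax$ plus a bias, with $A=AU$. Under instance normalisation (IN), $U$ removes the mean of $x$, this mean is added back to the forecast, and the bias is multiplied by the standard deviation of $x$. Whenever IN is used we assume that $T=O(L)$ and that $X$ and $-X$ have the same law.

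Let $\Sigma_U=U\Sigma U$ and let $\Sigma^\dagger$ be its pseudo-inverse. The OLS matrix is

$$A_\star=\Sigma_{yx}\Sigma^\dagger\quad\text{without IN},\qquad A_\star=\big(\Sigma_{yx}-L^{-1}\mathbf 1_T\mathbf 1_L^\top\Sigma\big)\Sigma^\dagger\quad\text{with IN}. \tag{1}$$

Constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $f$, the filter and, under IN, the bound on $T/L$.

**Definition 3.1 (Learning Curve).** Train a model from zero by gradient flow on $\frac12\mathbb E\|y-\hat y\|^2$. The bias stays at zero, because the series has mean zero or, under IN, by symmetry. The **learning curve** is the excess of $\mathbb E\|y-\hat y\|^2$ over its OLS value:

$$\mathcal E(t)=\operatorname{tr}\big[(A(t)-A_\star)\Sigma_U(A(t)-A_\star)^\top\big].$$

### 3.2 Linear and DLinear

DLinear has $A=(W_1(I-D)+W_2D)U$, where $D$ is a moving-average matrix.

**Lemma 3.2 (Linear and DLinear).** For both models, with or without IN, $\mathcal E(t)\le e^{-f_-t}\mathcal E(0)$.

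*Proof.* The flow is $\dot A=-(A-A_\star)\Sigma_UB$. Here $B=U$ for Linear, and $B=U[(I-D)^\top(I-D)+D^\top D]U$ for DLinear. Since $\|v-Dv\|^2+\|Dv\|^2\ge\frac12\|v\|^2$, both satisfy $B\succeq U/2$. Hence $\dot{\mathcal E}\le-\|(A-A_\star)\Sigma_U\|^2\le-f_-\mathcal E$. ∎

### 3.3 FITS

**FITS Model Definition.** FITS takes the real Fourier transform of $x$ and multiplies it by a complex matrix $W$. It then applies the inverse real transform of length $N$ and scales by $N/L$. The last $T$ entries are the forecast, and only these enter the loss. A low-pass filter with cut-off $\Omega\in(0,\pi]$ keeps the frequencies in $[0,\Omega]$ on both sides of $W$. Thus $\Omega=\pi$ means no filter.

Let $J=\{j:0\le2\pi j/L\le\Omega\}$, with $0$ removed under IN. For $0\le k<N$, set $g_k=0$ if $2\pi k/N>\Omega$. Otherwise set $g_k=\frac14$ for $k\in\{0,N/2\}$ and $g_k=1$ for the remaining $k$. Writing out the two transforms gives

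$$A=\Phi(W)=2\sqrt{N/L}\;\operatorname{Re}\sum_k\sum_{j\in J}\sqrt{g_k}\,W_{kj}\,e_ku_j^*.$$

Put $J_+=J\setminus\{0,L/2\}$. Let $\Pi_+$ and $\Pi_0$ project onto the spans of the $u_j$ with $j\in J_+$ and $j\in J\setminus J_+$ respectively, and let $\Pi_-=\overline{\Pi}_+$. Then $U=\Pi_++\Pi_-+\Pi_0$. To fix the unit of time we multiply the learning rate of FITS by $L/(2N)$.

**Lemma 3.3 (FITS Dynamics).** Let $G=\sum_kg_ke_ke_k^*$. Then $\dot A=-\mathcal K\big((A-A_\star)\Sigma_U\big)$, where

$$\mathcal K(B)=GB\Pi_++\bar GB\Pi_-+(G+\bar G)B\Pi_0 .$$

*Proof.* The real adjoint of $\Phi$ is $\Phi^*(B)_{kj}=2\sqrt{N/L}\sqrt{g_k}\,e_k^*Bu_j$. Therefore

$$\Phi\Phi^*(B)=(4N/L)\operatorname{Re}\big[GB(\Pi_++\Pi_0)\big]=(2N/L)\,\mathcal K(B).$$

The claim follows from the chain rule. ∎

The matrix $G$ keeps, in essence, the frequencies on the arc $\mathcal I=\{e^{i\theta}:0\le\theta\le\Omega\}$. Define on $\mathbb D$

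$$h(z)=\frac{\Omega}{2\pi}+\frac1{\pi i}\log\frac{1-ze^{-i\Omega}}{1-z},\qquad \omega=\operatorname{Re}h,$$

with the logarithm vanishing at $0$. Then $\omega$ is the harmonic measure of $\mathcal I$, that is, the bounded harmonic function equal to $1$ on $\mathcal I$ and $0$ on the rest of the circle.

Now suppose that $X$ is an ARMA series, so that $f$ is rational. The set $\mathcal P$ of poles of $f$ in $\mathbb D$ is non-empty and closed under conjugation. Put

$$\alpha=\min_{\rho\in\mathcal P}\omega(\rho).$$

Since $\omega(\rho)+\omega(\bar\rho)\le1$, we have $0<\alpha\le\frac12$. Without a filter,

$$\alpha=\min_{\rho\in\mathcal P}\frac1\pi\arctan\frac{1-|\rho|^2}{2|\operatorname{Im}\rho|}, \tag{2}$$

where a real pole contributes $\frac12$. Let $m$ be the largest order of a pole attaining the minimum. Let $\mathcal P_\star$ be the set of minimising poles of that order.

The leading constant uses the following quantities. Put $r_z=(z^{L-1-l})_{0\le l<L}$, and for $\rho,\sigma\in\mathcal P_\star$ set

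$$v_\rho=\Sigma^\dagger r_\rho,\qquad f_\rho=\lim_{z\to\rho}(z-\rho)^mf(z),\qquad b_\rho=\frac{(h'(\rho)/2)^{m-1}}{(m-1)!},\qquad \beta_{\rho\sigma}=\frac{h(\rho)+\overline{h(\sigma)}}2 .$$

Note that $\operatorname{Re}\beta_{\rho\sigma}=\alpha$. Let $(\kappa_i,\phi_i)$ be orthonormal eigenpairs of $S=\Pi_+\Sigma^\dagger\Pi_+$ on the range of $\Pi_+$, and write $S^z=\sum_i\kappa_i^z\phi_i\phi_i^*$. Finally, let

$$a_{\rho\sigma}=\frac{2f_\rho b_\rho\,\overline{f_\sigma b_\sigma}}{1-\rho\bar\sigma}\;v_\rho^\top S^{\beta_{\rho\sigma}-1}\bar v_\sigma .$$

These coefficients do not depend on $T$ or $t$.

**Theorem 3.4 (FITS Learning Curve).** Let $f$ be rational and $\Omega=\pi$. Let $n\to\infty$ and $t\to\infty$ with $\log t=o(\sqrt n)$. For both FITS and FITS+IN,

$$\mathcal E(t)=(1+o(1))\,(\log t)^{2m-2}\sum_{\rho,\sigma\in\mathcal P_\star}\frac{a_{\rho\sigma}}{\Gamma(1-\beta_{\rho\sigma})}\,(2t)^{-\beta_{\rho\sigma}},$$

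and the sum is $\asymp t^{-\alpha}$. In particular, if $\mathcal P_\star=\{\rho\}$ then $a_{\rho\rho}\asymp1$ and

$$\mathcal E(t)\sim\frac{a_{\rho\rho}}{\Gamma(1-\alpha)}\,\frac{(\log t)^{2m-2}}{(2t)^{\alpha}} .$$

The proof is in Appendix A. Without IN it needs no relation between $L$ and $T$.

> **On ARMA data, Linear and DLinear approach OLS exponentially. FITS follows a power law with exponent at most ½.**

### 3.4 The Low-Pass Filter

With a filter, $A_\star$ is the OLS solution on the filtered context. The next theorem covers this case. It also extends the range of times when there is no filter.

**Theorem 3.5 (FITS with Any Cut-Off).** Let $f$ be rational and $\Omega\in(0,\pi]$. There are $c,C>0$ such that, with or without IN, for all $n\ge C$ and $C\le t\le e^{cn}$,

$$\mathcal E(t)=t^{-\alpha}(\log t)^{2m-2}\exp\Big(O\Big(1+\frac{(\log t)^2}{n}\Big)\Big).$$

Thus $\log\mathcal E(t)/\log t\to-\alpha$ whenever $t\to\infty$ and $\log t=o(n)$. Harmonic measure grows with the arc, so lowering the cut-off strictly lowers the exponent.

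### 3.5 General Stationary Series

We now drop the assumption that $f$ is rational, and consider FITS with neither filter nor IN. Define

$$\alpha_\star=\sup\Big\{a>0:\ \limsup_{n\to\infty}\mathcal E(t)=O(t^{-a})\text{ as }t\to\infty\Big\},$$

with $\alpha_\star=0$ if there is no such $a$. For $0<a<1$ let $\Lambda_a=\{z\in\mathbb D:\omega(z)<a\}$. This is the lens bounded by the lower half circle and a circular arc through $\pm1$.

**Theorem 3.6 (The Exponent for General Spectra).**

1. If $f(e^{i\theta})$ does not agree almost everywhere on $(0,\pi)$ with a real-analytic function, then $\alpha_\star=0$.
2. If $\gamma$ decays exponentially, then $\alpha_\star$ is the supremum of those $a$ for which $f$ continues holomorphically from the lower half circle into $\Lambda_a$. Moreover $0<\alpha_\star\le\frac12$.

The proof is in Appendix B.1.

> **The training speed of FITS measures how far the spectral density continues analytically.**

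## 4 Discussion

Table 1 collects the results for ARMA data.

| Model (with or without IN) | Learning curve | Exponent |
|---|---|---|
| Linear, DLinear | at most $e^{-f_-t}\mathcal E(0)$ | not applicable |
| FITS | $\asymp t^{-\alpha}(\log t)^{2m-2}$, with known constant | Equation (2) |
| FITS with cut-off $\Omega$ | $\asymp t^{-\alpha}(\log t)^{2m-2}$ | $\min_{\rho\in\mathcal P}\omega(\rho)$ |

*Table 1: Excess loss over OLS for $1\ll\log t\ll\sqrt n$.*

The effect is not an artefact of continuous time, of the optimiser or of the population loss. In the following corollaries $f$ is rational. Their proofs are in Appendix B.2.

**Corollary 4.1 (Gradient Descent).** Theorems 3.4 and 3.5 hold after $k$ steps of gradient descent with step size $\tau\le1/f_+$, on setting $t=k\tau$.

**Corollary 4.2 (Any Optimiser).** Let $n\ge C$ and $e^{-\sqrt n}\le\varepsilon\le c$. Among FITS weights with excess loss at most $\varepsilon$,

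$$\min\ (N/L)\|W\|^2\asymp\varepsilon^{1-1/\alpha}\big(\log(1/\varepsilon)\big)^{(2m-2)/\alpha}.$$

Consequently, any method that starts at zero and moves each real parameter by at most $\tau$ per step needs at least $c\,(\tau N)^{-1}\varepsilon^{-(1-\alpha)/(2\alpha)}$ steps.

**Corollary 4.3 (Finite Training Sets).** Let $X$ be Gaussian. Train FITS, without bias, filter or IN, on $\mathsf n$ consecutive overlapping windows of one trajectory. If $\mathsf n/(LNt^\alpha)\to\infty$, then the training loss of FITS minus that of OLS obeys Theorem 3.4 in probability.

**Remark.** These results are compatible with the similar errors that Toner and Darlow observed. The reported mean-squared error is averaged over the horizon, so the corresponding gap is $\mathcal E(t)/T$. That gap can be small and still close extremely slowly.

## 5 Examples

The numbers in this section are evaluations of our formulas. There is no filter or IN unless stated.

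**AR(1).** If $\gamma(j)=\rho^{|j|}$, then $f_\rho=\rho$ and $v_\rho$ is the last coordinate vector. Hence

$$\mathcal E(t)\sim\frac{2\rho^2}{1-\rho^2}\,\frac{(S^{-1/2})_{L-1,L-1}}{\sqrt{2\pi t}} .$$

**MA($q$).** The only pole is $0$, of order $q$, so $\mathcal E(t)\asymp t^{-1/2}(\log t)^{2q-2}$. With a filter the exponent $\frac12$ becomes $\Omega/2\pi$.

**Two real poles.** If $\mathcal P$ consists of two simple real poles $\rho,\sigma$, then both lie in $\mathcal P_\star$. Up to $o(1)$, $\sqrt t\,\mathcal E(t)$ is then a constant plus a sinusoid in $\log t$ of angular frequency $|\operatorname{artanh}\rho-\operatorname{artanh}\sigma|/\pi$.

**A daily cycle.** Take an hourly AR(2) series with poles $re^{\pm2\pi i/24}$. In the asymptotic regime, halving the excess loss multiplies the training time by $2^{1/\alpha}$.

| $r$ | $\alpha$ | $2^{1/\alpha}$ |
|---|---|---|
| 0.5 | 0.394 | about 6 |
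| 0.9 | 0.123 | about 280 |
| 0.99 | 0.0124 | about $2\times10^{24}$ |

*Table 2: A more persistent cycle gives a smaller exponent.*

## 6 Conclusion

FITS and linear regression can share a model class and an optimum while having different laws of convergence. For FITS the law is set by the singularities of the spectral density, through their harmonic measure. On ARMA data it is a power law that persists for all subexponential training times, and it is slowest for strongly seasonal series. Limitations are discussed in Appendix C.

## Appendix A: The FITS Learning Curve

> **Proof structure.** We replace the learning curve by a resolvent, which is an extremal problem for polynomials (A.1). We solve that problem uniformly in the grid size (A.2, A.3). We then show that the OLS matrix really contains the slow modes (A.4). Theorem 3.5 follows by comparison (A.5). For Theorem 3.4 we decouple positive and negative frequencies and invert the resolvent (A.6).

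### A.1 Reduction to an Extremal Problem

This subsection does not require $f$ to be rational. By Lemma 3.3, $Z=(A_\star-A)\Sigma_U^{1/2}$ satisfies $\dot Z=-\mathcal HZ$, where $\mathcal H(Z)=\mathcal K(Z\Sigma_U^{1/2})\Sigma_U^{1/2}$. We have $\sum_{k<N}e_ke_k^*=I$ and $\bar e_k=e_{N-k}$, so $G+\bar G\preceq I$. Hence $\mathcal H$ is self-adjoint with spectrum in $[0,f_+]$.

Let $\nu$ be the spectral measure of $\mathcal H$ at $Z(0)$. Then

$$\mathcal E(t)=\int e^{-2t\lambda}\,d\nu(\lambda),\qquad\text{and we define}\qquad M(\delta)=\int\frac{\delta}{\lambda+\delta}\,d\nu(\lambda).$$

Apply the variational formula for the inverse of $I+\mathcal H/\delta$, with test matrices $B(\Sigma^\dagger)^{1/2}$. This gives

$$M(\delta)=\sup_{B=BU}\frac{|\operatorname{tr}B^*A_\star|^2}{Q(B)},\qquad Q(B)=\operatorname{tr}B\Sigma^\dagger B^*+\delta^{-1}\operatorname{tr}B^*\mathcal K(B), \tag{3}$$

where $B$ is complex. In particular $\sqrt{M(\delta)}$ is a norm of the target $A_\star$, and it is at most $\sqrt{f_+}\|A_\star\|$.

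Identify $p\in\mathbb C^T$ with the polynomial $\sum_{k<T}p_kz^k$, and put $\zeta_k=e^{2\pi ik/N}$. For $v\in\mathbb C^T$ define

$$q(\delta;v)=v^*(I+G/\delta)^{-1}v=\sup_{\deg p<T}\frac{|p^\top v|^2}{\|p\|_\delta^2},\qquad \|p\|_\delta^2=\frac1N\sum_{k<N}\Big(1+\frac{g_k}\delta\Big)|p(\zeta_k)|^2 .$$

Replacing $\Sigma^\dagger$ by $U$ changes $Q$ by bounded factors, and makes it a sum over the columns $Bu_j$. Since $A_\star$ is real, the $\Pi_-$ and $\Pi_+$ columns contribute equally. On the $\Pi_0$ columns we use $G+\bar G\succeq G$. Therefore

$$c\sum_{j\in J_+}q(\delta;A_\star u_j)\le M(\delta)\le C\sum_{j\in J}q(\delta;A_\star u_j). \tag{4}$$

The same holds with any real matrix in place of $A_\star$.

**Removing the IN term.** The extra term in (1) is $-\mathbf 1_Ta^\top$, where $a=L^{-1}\Sigma^\dagger\Sigma\mathbf 1_L$ has $\|a\|^2=O(1/L)$. The node $\zeta_0=1$ alone shows that $q(\delta;\mathbf 1_T)\le4N\delta$. By (4) and $T=O(L)$,

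$$\text{replacing }A_\star\text{ by }\Sigma_{yx}\Sigma^\dagger\text{ changes }\sqrt{M(\delta)}\text{ by }O(\sqrt\delta). \tag{5}$$

### A.2 Two Polynomials

From now on put $s=\log(1+1/\delta)$ and $\eta=(s+\log n)^2/n$. Fix a closed disc $\Delta\subset\mathbb D$ centred at $0$. Constants may depend on $\Delta$.

**Lemma A.1.** For $n\ge C$ and $1\le s\le cn$ there are polynomials $F_\pm$ of degree at most $n/2$ such that:

(a) $|F_\pm(\zeta_k)|^2\le(1+1/n)^2(1+g_k/\delta)^{\pm1}$ for every $k$;

(b) on $\Delta$ we have $F_\pm=\exp(\pm sh/2+\psi_\pm)$, where $\psi_\pm$ is holomorphic and $O(\eta)$.

*Proof.* Let $\epsilon=C_1(s+\log n)/n$ and $r=1-\epsilon$. We choose $C_1$ below, and then $c$ and $C$ so that $\epsilon$ is small. Define

$$h_\epsilon(z)=h(rz)+\epsilon zh'(rz),\qquad k_\epsilon(z)=\epsilon\sum_{\xi\in\{1,e^{i\Omega}\}}\frac{\xi+rz}{\xi-rz}.$$

Let $d(z)$ be the distance from $z$ to the endpoints of $\mathcal I$. The formula for $h$ gives $|h'|\le C/d$ and $|h''|\le C/d^2$. If $|z|\le1+\epsilon/2$ then $|rz|\le1-\epsilon/2$, so

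$$|\operatorname{Re}h_\epsilon(z)|\le C,\qquad\operatorname{Re}k_\epsilon(z)\ge0. \tag{6}$$

Let $|\zeta|=1$. On the segment $[r\zeta,\zeta]$ we have $d\ge d(\zeta)/2$. Taylor's theorem therefore gives $|h(\zeta)-h_\epsilon(\zeta)|\le C\epsilon^2/d(\zeta)^2$.

Write $1+g_k/\delta=e^{s\chi_k}$. Then $\chi_k\in[0,1]$, and $\chi_k=\operatorname{Re}h(\zeta_k)$ unless $\zeta_k$ is an endpoint of $\mathcal I$. Using the Taylor bound when $d(\zeta_k)\ge\epsilon$ and (6) otherwise, we obtain

$$|\operatorname{Re}h_\epsilon(\zeta_k)-\chi_k|\le\frac{C_0\epsilon^2}{(d(\zeta_k)+\epsilon)^2}\le C_0\operatorname{Re}k_\epsilon(\zeta_k).$$

The last step holds because $\operatorname{Re}k_\epsilon(\zeta)=\epsilon\sum_\xi(1-r^2)/|\xi-r\zeta|^2$.

Set $\tilde F_\pm=\exp\big(\frac s2(\pm h_\epsilon-C_0k_\epsilon)\big)$. We have just shown that $|\tilde F_\pm(\zeta_k)|\le e^{\pm s\chi_k/2}$. By (6), $|\tilde F_\pm|\le e^{C_2s}$ on $|z|\le1+\epsilon/2$, with $C_2$ independent of $C_1$.

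Let $F_\pm$ be the Taylor polynomial of $\tilde F_\pm$ of degree $n/2$. On the closed unit disc, Cauchy's estimates give

$$|F_\pm-\tilde F_\pm|\le\frac2\epsilon\,e^{C_2s}(1+\epsilon/2)^{-n/2}\le\frac{e^{-s}}n$$

once $C_1$ is large. This proves (a).

On $\Delta$ we have $h_\epsilon=h+O(\epsilon^2)$ and $k_\epsilon=O(\epsilon)$. So $\tilde F_\pm=\exp(\pm sh/2+O(s\epsilon))$ there, and $|\tilde F_\pm|\ge e^{-s}$ for small $\epsilon$. Hence $F_\pm/\tilde F_\pm=1+O(1/n)$. Since $s\epsilon+1/n=O(\eta)$, (b) follows. ∎

### A.3 The Extremal Problem for One Column

For the rest of Appendix A, $f$ is rational and $\mathcal P$ lies in the interior of $\Delta$. Let $m_\rho$ be the order of the pole $\rho$. Let $\mathcal V$ be the finite-dimensional space of functionals

$$\ell(p)=\sum_{\rho\in\mathcal P}\sum_{j<m_\rho}c_{\rho,j}\frac{p^{(j)}(\rho)}{j!},\qquad\text{with norm}\qquad\|\ell\|^2=\sum_{k\ge0}|\ell(z^k)|^2 .$$

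This is the norm dual to the Hardy space $H^2$. Write $c_\rho(\ell)=c_{\rho,m_\rho-1}$ for the top coefficient. Write $q(\delta;\ell)$ for the value of $q$ at the vector $(\ell(z^k))_{k<T}$.

**Lemma A.2.** For $n\ge C$ and $1\le s\le cn$, uniformly in $\ell\in\mathcal V$,

$$q(\delta;\ell)=e^{O(\eta)}\,\big\|\ell(e^{-sh/2}\,\cdot\,)\big\|^2 . \tag{7}$$

Moreover, as $s\to\infty$,

$$\big\|\ell(e^{-sh/2}\,\cdot\,)\big\|^2=s^{2m-2}\Bigg[\sum_{\rho,\sigma\in\mathcal P_\star}\frac{b_\rho c_\rho(\ell)\,\overline{b_\sigma c_\sigma(\ell)}}{1-\rho\bar\sigma}\,e^{-s\beta_{\rho\sigma}}+o(e^{-s\alpha})\|\ell\|^2\Bigg]. \tag{8}$$

The sum in (8) is $\asymp e^{-s\alpha}\sum_{\rho\in\mathcal P_\star}|c_\rho(\ell)|^2$.

*Proof.* If $\deg p<T$ then $\deg(pF_+)<N$. Discrete Parseval and Lemma A.1(a) give

$$\|pF_+\|_{H^2}\le(1+1/n)\|p\|_\delta. \tag{9}$$

Hence $q(\delta;\ell)\le(1+1/n)^2\|\ell(F_+^{-1}\,\cdot\,)\|^2$.

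For the lower bound take $p=F_-u$ with $\deg u<T/2$. Then $\deg p<T$ and $\|p\|_\delta\le(1+1/n)\|u\|_{H^2}$, so

$$q(\delta;\ell)\ge(1+1/n)^{-2}\sum_{k<T/2}|\ell(F_-z^k)|^2=(1-O(1/n))\,\|\ell(F_-\,\cdot\,)\|^2 .$$

Here we used that $\ell(F_-\,\cdot\,)\in\mathcal V$, and that the tails of the norm series decay exponentially, uniformly on the unit sphere of $\mathcal V$.

If $\psi$ is holomorphic on $\Delta$, the operator $\ell\mapsto\ell(\psi\,\cdot\,)$ on $\mathcal V$ has norm at most $C\sup_\Delta|\psi|$, by Cauchy's estimates. Its exponential is $\ell\mapsto\ell(e^\psi\,\cdot\,)$. So multiplication by $e^{\pm\psi_\pm}$ changes norms by a factor $e^{O(\eta)}$, and Lemma A.1(b) yields (7).

The derivative $h'$ has no zeros in $\mathbb D$, so $b_\rho\ne0$. By Leibniz's rule, uniformly for $\|p\|_{H^2}\le1$,

$$\ell(e^{-sh/2}p)=(-s)^{m-1}\sum_{\rho\in\mathcal P_\star}b_\rho c_\rho(\ell)e^{-sh(\rho)/2}p(\rho)+o(s^{m-1}e^{-s\alpha/2})\|\ell\|.$$

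Evaluations at distinct points have the positive definite Gram matrix $\big((1-\rho\bar\sigma)^{-1}\big)$. This gives (8) and the last claim. ∎

### A.4 The OLS Matrix Contains the Slow Modes

The $(k,l)$ entry of $\Sigma_{yx}$ is $\gamma(L+k-l)$. Hence, for $a\in\mathbb C^L$,

$$p^\top\Sigma_{yx}a=\ell_a(p):=\frac1{2\pi i}\oint_{|z|=1}f(z)\,(r_z^\top a)\,p(z)\,dz. \tag{10}$$

This identity holds for every $f$. For rational $f$, taking residues shows that $\ell_a\in\mathcal V$, with $c_\rho(\ell_a)=f_\rho r_\rho^\top a$ for $\rho\in\mathcal P_\star$. In particular $c_\rho(\ell_{\Sigma^\dagger\phi})=f_\rho v_\rho^\top\phi$.

**Lemma A.3.** Every orthonormal family $(\phi_i)$ in $\mathbb C^L$ satisfies $\sum_i\|\ell_{\Sigma^\dagger\phi_i}\|^2\le C$. Moreover, for $L\ge C$ and $\rho\in\mathcal P_\star$,

$$\sum_{j\in J_+}|v_\rho^\top u_j|^2=\|\Pi_-v_\rho\|^2\asymp1 .$$

*Proof.* Moving the contour in (10) to $\partial\Delta$ gives $\|\ell_a\|^2\le C\oint_{\partial\Delta}|r_z^\top a|^2|dz|$. On $\Delta$ we have $\sum_i|r_z^\top\Sigma^\dagger\phi_i|^2\le\|\Sigma^\dagger r_z\|^2\le C$. This proves both upper bounds.

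For the lower bound, let $\mathcal W\subset\mathbb C^L$ be spanned by the vectors $(\partial_\sigma^j\sigma^l)_l$ and $(\partial_\sigma^j\sigma^{L-1-l})_l$, for $\sigma\in\mathcal P$ and $j<m_\sigma$. If $\zeta^L=1$ then

$$\sum_{l<L}\sigma^l\zeta^{-l}=\frac{1-\sigma^L}{1-\sigma/\zeta},\qquad\sum_{l<L}\sigma^{L-1-l}\zeta^{-l}=\frac{\zeta(1-\sigma^L)}{1-\sigma\zeta}.$$

Differentiate these identities in $\sigma$. They show that the Fourier transform of each $w\in\mathcal W$ consists of samples of a function in one finite-dimensional space of rational functions. That space does not depend on $L$, and its elements have no poles on the circle.

The quantities $\|w\|^2$ and $\|\Pi_-w\|^2$ are Riemann sums for the squared $L^2$ norms of this function on the circle and on the conjugate of $\mathcal I$. Both limiting forms are positive definite. Hence, for large $L$,

$$\|\Pi_-w\|\ge c\|w\|\qquad(w\in\mathcal W). \tag{11}$$

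Let $\Sigma^\circ$ be the circulant matrix with entries $\sum_{j\in\mathbb Z}\gamma(l-l'+jL)$. Its eigenvalues are values of $f$, and it commutes with $U$ and $\Pi_-$. Each column of $\Sigma^\circ-\Sigma$ is a convergent sum of vectors $(\gamma(l+k))_l$ and $(\gamma(L-1-l+k))_l$ with $k\ge1$. By the residue formula for $\gamma$, these vectors lie in $\mathcal W$. So does $r_\rho$.

Write $v=v_\rho$ and $w=r_\rho+(\Sigma^\circ-\Sigma)v\in\mathcal W$. Since $v=Uv$ and $U\Sigma v=Ur_\rho$, we have $\Sigma^\circ v=Uw$. Applying (11) to $w$ and then to $r_\rho$ gives

$$f_+\|\Pi_-v\|\ge\|\Pi_-w\|\ge c\|w\|\ge cf_-\|v\|,\qquad f_+\|v\|\ge\|Ur_\rho\|\ge c\|r_\rho\|\ge c. \qquad∎$$

### A.5 Proof of Theorem 3.5

Put $\vartheta(\delta)=\delta^\alpha(\log(1/\delta))^{2m-2}$. Insert Lemmas A.2 and A.3 into (4). For some $c_1,C_3>0$ and all large $n$ we obtain

$$\Big|\log\frac{M(\delta)}{\vartheta(\delta)}\Big|\le C_3\Big(1+\frac{(\log\delta)^2}n\Big),\qquad e^{-c_1n}\le\delta\le c_1. \tag{12}$$

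This is first proved for the target $\Sigma_{yx}\Sigma^\dagger$. For small $c_1$ its lower bound exceeds $\delta^{3/4}$, so by (5) it also holds under IN.

Since $e^{-2x}\le(1+x)^{-1}$, we have $\mathcal E(t)\le M(1/t)$. This gives the upper bound.

For the lower bound, note that $\delta/(\lambda+\delta)\le2\delta/(\lambda+R\delta)$ whenever $\lambda>R\delta$. Taking $\delta=1/(Rt)$ gives

$$\nu[0,1/t]\ge M\big(1/(Rt)\big)-(2/R)\,M(1/t).$$

Let $\mu=1+(\log t)^2/n$ and $R=e^{C_4\mu}$, where $C_4=20C_3+4$. Suppose that $C_4\le\log t\le cn$ with $c\le\min(1/C_4,c_1/3)$, and that $t\ge1/c_1$. Then $\log(Rt)\le3\log t$, and (12) gives

$$\nu[0,1/t]\ge\big(R^{-\alpha}e^{-9C_3\mu}-2R^{-1}e^{C_3\mu}\big)\vartheta(1/t)\ge\tfrac12R^{-\alpha}e^{-9C_3\mu}\,\vartheta(1/t).$$

The last step uses $\alpha\le\frac12$. Finally, $\mathcal E(t)\ge e^{-2}\nu[0,1/t]$. ∎

### A.6 Proof of Theorem 3.4

By (5), the IN term alters $M(\delta)$ by $o(\vartheta(\delta))$ in the range we use. We may therefore compute $M$ with $A_\star=\Sigma_{yx}\Sigma^\dagger$. This matrix has bounded norm, by Lemma A.3.

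**Step 1: decoupling.** Write $B=B_++B_-+B_0$, where $B_\pm=B\Pi_\pm$ and $B_0=B\Pi_0$. We claim that

$$Q(B)=(1+O(\sqrt\delta))\big(Q(B_+)+Q(B_-)+Q(B_0)\big). \tag{13}$$

Only $\Sigma^\dagger$ produces cross terms, and $\|B_\pm\|^2\le f_+Q(B_\pm)$. Since $\Omega=\pi$ we have $G+\bar G\succeq I/2$, so $\|B_0\|^2\le2\delta Q(B_0)$. This handles the cross terms involving $B_0$.

For the remaining term let $G_1=G+\frac12(I-G-\bar G)$. This is $G$ with its two weights $\frac14$ raised to $\frac12$. It satisfies $G_1+\bar G_1=I$ and $G_1^2\preceq G_1\preceq2G$. Therefore

$$\|G_1B_+\|^2\le2\delta Q(B_+),\qquad\|\bar G_1B_-\|^2\le2\delta Q(B_-).$$

The identity

$$\operatorname{tr}\big(B_-^*B_+\Sigma^\dagger\big)=\operatorname{tr}\big(B_-^*(G_1B_+)\Sigma^\dagger\big)+\operatorname{tr}\big((\bar G_1B_-)^*B_+\Sigma^\dagger\big)$$

now proves (13).

**Step 2: the resolvent.** In the eigenbasis of $S$,

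$$Q(B_+)=\sum_i(B\phi_i)^*(\kappa_iI+G/\delta)(B\phi_i),\qquad 1/f_+\le\kappa_i\le1/f_- .$$

The $\Pi_-$ block contributes the same amount to (3) as the $\Pi_+$ block, and the $\Pi_0$ block contributes $O(\delta)$. Thus

$$M(\delta)=(2+O(\sqrt\delta))\sum_i\kappa_i^{-1}q\big(\kappa_i\delta;\ell_{\Sigma^\dagger\phi_i}\big)+O(\delta).$$

Let $\delta\to0$ with $\log(1/\delta)=o(\sqrt n)$, so that $\eta\to0$. Apply Lemma A.2 to each term, and sum the errors using Lemma A.3. Since

$$\sum_i\kappa_i^{\beta-1}(v_\rho^\top\phi_i)\overline{(v_\sigma^\top\phi_i)}=v_\rho^\top S^{\beta-1}\bar v_\sigma,$$

we get

$$M(\delta)=(\log(1/\delta))^{2m-2}\Big[\sum_{\rho,\sigma}a_{\rho\sigma}\delta^{\beta_{\rho\sigma}}+o(\delta^\alpha)\Big]. \tag{14}$$

**Step 3: inversion.** Let $\nu_t$ be the image of $\nu/\vartheta(1/t)$ under $\lambda\mapsto t\lambda$. The numbers $a_{\rho\sigma}t^{\alpha-\beta_{\rho\sigma}}$ are bounded. It therefore suffices to treat subsequences along which they converge, say to $\tilde a_{\rho\sigma}$. For each fixed $x>0$, (14) with $\delta=x/t$ gives

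$$\int\frac{x}{x+\lambda}\,d\nu_t\to\sum_{\rho,\sigma}\tilde a_{\rho\sigma}x^{\beta_{\rho\sigma}}=\int_0^\infty\frac x{x+\lambda}\,d\nu_\infty,$$

where

$$d\nu_\infty=\sum_{\rho,\sigma}\tilde a_{\rho\sigma}\frac{\sin\pi\beta_{\rho\sigma}}\pi\lambda^{\beta_{\rho\sigma}-1}d\lambda .$$

Taking $x=1$ shows that the measures $d\nu_t/(1+\lambda)$ have bounded mass. The functions $(1+\lambda)/(x+\lambda)$ span a dense subspace of $C[0,\infty]$, because their derivatives in $x$ at $x=1$ give all powers of $1/(1+\lambda)$. So these measures converge weakly on $[0,\infty]$ to $d\nu_\infty/(1+\lambda)$.

Test against $(1+\lambda)e^{-2\lambda}$ and use $\Gamma(\beta)\sin(\pi\beta)/\pi=1/\Gamma(1-\beta)$. This gives

$$\frac{\mathcal E(t)}{\vartheta(1/t)}\to\sum_{\rho,\sigma}\frac{\tilde a_{\rho\sigma}2^{-\beta_{\rho\sigma}}}{\Gamma(1-\beta_{\rho\sigma})}.$$

Hence the stated formula holds with additive error $o(\vartheta(1/t))$. By Theorem 3.5, $\mathcal E(t)\asymp\vartheta(1/t)$, so the relative error is $o(1)$ and the sum is $\asymp t^{-\alpha}$. ∎

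## Appendix B: Further Proofs

### B.1 Proof of Theorem 3.6

Here $\mathcal I$ is the upper half circle, and integrals over the circle use normalised arc length.

**Step 1: a rate implies a weighted inequality.** Suppose that $\limsup_n\mathcal E(t)=O(t^{-a})$ with $0<a<1$. Since $\mathcal E(0)\le e^{2f_+t}\mathcal E(t)$, the learning curves are uniformly bounded for large $n$. Also $M(\delta)=\int_0^\infty2\delta e^{-2\delta t}\mathcal E(t)\,dt$. The reverse Fatou lemma therefore gives

$$\limsup_nM(\delta)\le C\min(1,\delta^a)\le Ce^{-as}\qquad\text{for all }\delta>0.$$

In this subsection constants may depend on $a$.

Fix a polynomial $p$. In (3) take $B=\bar p\phi^*$, with $\phi$ a unit vector in the range of $\Pi_+$. Maximising over $\phi$ yields

$$\|p^\top A_\star\Pi_+\|^2\le CM(\delta)\|p\|_\delta^2. \tag{15}$$

By spectral factorisation, $f(z)=\Psi(z)\Psi(1/z)$ on the circle. Here $\Psi$ has real coefficients, and both $\Psi$ and $1/\Psi$ are bounded and holomorphic on $|z|>1$. Let $P_-$ be the projection of $L^2$ onto the negative powers of $z$.

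The row $p^\top A_\star$ lists the coefficients of the best linear predictor of $\sum_kp_kX_{L+k}$ from $x$. Under the isometry $X_{L+k}\mapsto z^k$, this predictor is the projection $\pi_L$ of $p$ onto $\operatorname{span}(z^{-1},\dots,z^{-L})$ in $L^2(f)$. As $L\to\infty$ it converges in $L^2$ to the projection onto the whole past, which is $\pi_\infty=\Psi^{-1}P_-(\Psi p)$.

The left side of (15) equals $L^{-1}\sum_{j\in J_+}|\pi_L(e^{2\pi ij/L})|^2$. This tends to $\int_{\mathcal I}|\pi_\infty|^2$. Indeed, for a fixed polynomial in $1/z$ close to $\pi_\infty$ it is a Riemann sum, and discrete Parseval controls the difference. Passing to the limit in (15) gives

$$\int_{\mathcal I}|P_-(\Psi p)|^2\le Ce^{-as}\int|p|^2e^{s\mathbf 1_{\mathcal I}} .$$

By density this holds for every $p\in H^2$. Choosing $p=e^{-sh/2}u$ gives

$$\|P_-(\Psi e^{-sh/2}u)\|_{L^2(\mathcal I)}\le Ce^{-as/2}\|u\|_{H^2}\qquad(s>0,\ u\in H^2). \tag{16}$$

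**Step 2: the inequality implies continuation.** Extend $h=\frac12+\frac1{\pi i}\log\frac{1+z}{1-z}$ to $\mathbb C\setminus\mathcal I$ by taking the argument in $(-3\pi/2,\pi/2)$. Then $\operatorname{Re}h(w)<0$ exactly when $|w|>1$. The connected open set $D_a=\{\operatorname{Re}h<a\}$ consists of the exterior of the disc, the open lower half circle and $\Lambda_a$.

Put $\varphi_w(z)=(h(z)-h(w))/(z-w)$. Locally uniformly in $w\notin\mathcal I$, we have $|\varphi_w|\le C(1+|h|)$ on $\mathbb D$. So $w\mapsto\varphi_w$ is holomorphic with values in $H^2$. By (16),

$$Y(w)=\frac12\int_0^\infty e^{sh(w)/2}\,P_-\big(\Psi e^{-sh/2}\varphi_w\big)\Big|_{\mathcal I}\,ds$$

is holomorphic on $D_a$ with values in $L^2(\mathcal I)$.

When $|w|>1$ the integral can be taken inside $P_-$, and

$$Y(w)=P_-\Big(\frac{\Psi(z)}{z-w}\Big)=\frac{\Psi(z)-\Psi(w)}{z-w}.$$

Thus $\Psi(w)$ is the average over $z\in\mathcal I$ of $\Psi(z)-(z-w)Y(w)(z)$. That average continues $\Psi$ holomorphically to $D_a$. By conjugation, $\Psi$ also continues across the open upper half circle.

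It follows that $f(z)=\Psi(z)\Psi(1/z)$ is real-analytic on both open half circles and continues into $\Lambda_a$. This proves part 1. It also shows that $\alpha_\star\le a_f$ if $a_f<1$, where $a_f$ denotes the supremum in part 2.

**Step 3: the range of $a_f$.** Let $\gamma$ decay exponentially, so that $f$ is holomorphic on an annulus $\mathcal A=\{r_0<|z|<1\}$ and across the unit circle. For small $a$ we have $\Lambda_a\subset\mathcal A$, so $a_f>0$. The formula

$$\omega(re^{i\theta})=\frac12+\frac1\pi\arctan\frac{2r\sin\theta}{1-r^2}$$

shows that $\mathcal A\cap\Lambda_a$ is connected. A continuation into $\Lambda_a$ therefore agrees with $f$ on this set. By symmetry the same is true on the conjugate lens $\{\omega>1-a\}$.

If $a>\frac12$, the two lenses cover $\mathbb D$, and their intersection is connected and meets $\mathcal A$. Then $f$ would be holomorphic on $\mathbb D$, forcing $\gamma(j)=0$ for $j\ge1$. Since $f$ is non-constant, $a_f\le\frac12$.

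**Step 4: continuation implies a rate.** Let $0<a<a_f$ and $r_0<r_1<1$. By Step 3, the contour in (10) can be moved to the boundary of the compact convex set

$$\mathcal C=\{|z|\le r_1,\ a\le\omega(z)\le1-a\}.$$

Fix $s\ge1$ and take $\Delta\supset\mathcal C$. For large $n$, (9) and Lemma A.1(b) give $|p(z)|\le Ce^{-as/2}\|p\|_\delta$ on $\mathcal C$. Consequently

$$q(\delta;A_\star u_j)\le Ce^{-as}\oint_{\partial\mathcal C}|r_z^\top\Sigma^{-1}u_j|^2|dz| .$$

Summing over $j$ and using (4) gives $\limsup_nM(\delta)\le C\delta^a$. Since $\mathcal E(t)\le M(1/t)$, we conclude that $\alpha_\star\ge a$. ∎

### B.2 Proofs of the Corollaries

**Corollary 4.1.** After $k$ steps the excess loss is $\int(1-\tau\lambda)^{2k}d\nu$, and $k\ge f_+t$ is large. The integrand is at most $e^{-2t\lambda}$, and at least $1/16$ for $\lambda\le1/t$. So Section A.5 applies. In Step 3 of Section A.6, use the test functions $(1+\lambda)(1-\lambda/k)_+^{2k}$. They converge uniformly to $(1+\lambda)e^{-2\lambda}$. ∎

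**Corollary 4.2.** Let $\mathcal E[W]$ be the excess loss of $\Phi(W)$. Since $\Phi\Phi^*=(2N/L)\mathcal K$, the ridge regression identity reads

$$M(\delta)=\min_W\big\{\mathcal E[W]+\delta(2N/L)\|W\|^2\big\}.$$

By (12) we can choose $\delta_1$ and $\delta_2$, both $\asymp\big(\varepsilon/(\log(1/\varepsilon))^{2m-2}\big)^{1/\alpha}$, with $M(\delta_1)\ge2\varepsilon$ and $M(\delta_2)\le\varepsilon$.

Every $W$ with $\mathcal E[W]\le\varepsilon$ then has $(2N/L)\|W\|^2\ge\varepsilon/\delta_1$. The minimiser at $\delta_2$ has $\mathcal E[W]\le\varepsilon$ and $(2N/L)\|W\|^2\le\varepsilon/\delta_2$. This proves the first claim. For the second, $W$ has at most $2NL$ real entries, so after $k$ steps $\|W\|^2\le2NLk^2\tau^2$. ∎

**Corollary 4.3.** Mark sample quantities with hats. By Isserlis' formula, each sample second moment has variance at most $2\mathsf n^{-1}\sum_j\gamma(j)^2$. Hence

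$$\|\hat\Sigma-\Sigma\|^2+\|\hat\Sigma_{yx}-\Sigma_{yx}\|^2=O_P(LN/\mathsf n)=o_P(t^{-\alpha}).$$

The identity $\hat A_\star-A_\star=[(\hat\Sigma_{yx}-\Sigma_{yx})-A_\star(\hat\Sigma-\Sigma)]\hat\Sigma^{-1}$ then gives $\|\hat A_\star-A_\star\|^2=o_P(t^{-\alpha})$.

Formula (3) holds for the sample quantities, with $\hat Q=(1+o_P(1))Q$. Since $\sqrt M$ is a norm of the target, $\hat M(x/t)=(1+o_P(1))M(x/t)$ for each fixed $x>0$. Step 3 of Section A.6 uses only these values. We apply it along subsequences on which the displayed covariance error, multiplied by $t^\alpha$, tends to zero almost surely. ∎

## Appendix C: Limitations and Future Work

The learning curves concern full-batch training from zero, with supervision on the forecast only. Adaptive and stochastic optimisers are covered only through the weight bound of Corollary 4.2. We have run no experiments.

Our constants are not uniform as a pole approaches the unit circle. Exactly periodic components are therefore excluded, and the last row of Table 2 may require very large $L$, $T$ and $t$ before its slope is visible.

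We have not determined the leading constant under a filter, because the decoupling (13) uses $\Omega=\pi$. Nor have we determined the coefficient of the $(\log t)^2/n$ correction allowed by Theorem 3.5. Finally, Theorem 3.6 leaves open the exponent for spectra that are analytic on $(0,\pi)$ but singular at frequency $0$ or $\pi$.
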